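# A Short Proof That Limited Entanglement Assistance Can Make the Classical Capacity Superadditive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhuang and Shor found a quantum channel whose classical capacity is additive without assistance but superadditive with a limited supply of entanglement. We give a short proof of their theorem using a different channel. Its unassisted capacity is the logarithm of its output dimension, so additivity is immediate. With assistance, one entropy inequality keeps the 1-shot capacity below a straight line, while an explicit two-use ensemble follows a steeper line. For this channel, superadditivity therefore appears at two uses and for every sufficiently small positive amount of assistance. Like the original proof, ours starts from the nonadditivity of the minimum output entropy.

---

Shannon showed that the capacity of a classical memoryless channel can be computed from a single use of the channel [1]. For a quantum channel, the corresponding formula gives the best rate attainable with product inputs [2]. Hastings proved that inputs entangled across channel uses can do better, so the classical capacity can be superadditive [3].

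Entanglement can also be shared in advance with the receiver. An unlimited supply makes the capacity additive for every channel [4]. A limited supply leads to Shor's trade-off formula, which again involves arbitrarily many channel uses [5]. Zhu, Zhuang and Shor showed that this trade-off can be superadditive even when the unassisted capacity is additive [6].

Their channel switches between a classical branch and a quantum branch built from Hastings' example. The noise of the classical branch is tuned until the two branches have equal regularized capacities. The proof derives 1-shot and regularized capacity formulas for the switch. It then finds a point where the regularized trade-off curve is both superadditive and strictly concave, using a case distinction and results on the trade-off region of the dephasing channel. A later version with Hsieh [7, Sec. V-A] weakens the hypotheses, but keeps the matching of capacities and the strict concavity.

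In this work, two changes to the channel remove all of these steps. We make the classical branch noiseless, so that it saturates the output dimension. We also attach many noiseless qubits to the quantum branch, so that it can still compete once entanglement is supplied. What remains is a comparison of two slopes.

We first fix notation. Channels are finite dimensional, logarithms are in base 2, and $S$ is the von Neumann entropy. For a channel $\Phi$ and an input $\rho$ with purification $\phi$, the entropy exchange is $S_e(\Phi,\rho)=S\big((\Phi\otimes\mathcal I)(\phi)\big)$. The 1-shot classical capacity with $P$ ebits of assistance is [5]

$$
\mathcal C^{(1)}_P(\Phi)=\max_{\substack{\{p_i,\rho_i\}\\ \sum_i p_iS(\rho_i)\le P}}\Big\{S\Big(\sum_i p_i\Phi(\rho_i)\Big)+\sum_i p_i\big[S(\rho_i)-S_e(\Phi,\rho_i)\big]\Big\}. \tag{1}
$$

Set $\mathcal C^{(n)}_P(\Phi)=\mathcal C^{(1)}_{nP}(\Phi^{\otimes n})/n$ and $\mathcal C_P(\Phi)=\lim_{n}\mathcal C^{(n)}_P(\Phi)$. Taking products of ensembles shows that $\mathcal C_P\ge\mathcal C^{(n)}_P\ge\mathcal C_P^{(1)}$. At $P=0$ the signals are pure, and we recover the unassisted capacities $\mathcal C^{(n)}$ and $\mathcal C$.

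The following statement contains the main theorem of Ref. [6].

**Theorem 1 (Main Theorem).** *There are a channel $\mathcal N$ and an integer $k\ge1$ such that*

$$
\mathcal C(\mathcal N)=\mathcal C^{(1)}(\mathcal N),
$$

*while for every $0<P\le k$,*

$$
\mathcal C_P(\mathcal N)\ge\mathcal C^{(2)}_P(\mathcal N)>\mathcal C^{(1)}_P(\mathcal N).
$$

Apart from textbook facts, we need only Hastings' theorem [3, Theorem 1], which is also the starting point of Refs. [6, 7]. It provides channels $\mathcal E_1,\mathcal E_2$ from a system $A$ to itself, a pure state $\psi$ of two copies of $A$, and numbers $s>t\ge0$ such that

$$
S\big(\mathcal E_m(\rho)\big)\ge s\quad\text{for all }\rho\text{ and }m=1,2,
\qquad
S\big((\mathcal E_1\otimes\mathcal E_2)(\psi)\big)=2t. \tag{2}
$$

Let $D$ consist of $k$ qubits, and put $B=AD$ and $L=\log|B|=k+\log|A|$. Note that $s\le\log|A|\le L$. Since $k/L\to1$ as $k\to\infty$, we can fix $k\geq 1$ so that

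$$
\frac tk<\frac sL. \tag{3}
$$

Our channel has three branches, each mapping $B$ to itself:

$$
\mathcal N_0(\rho)=\operatorname{tr}(\rho)\,|0\rangle\langle0|,\qquad
\mathcal N_1=\mathcal E_1\otimes\mathcal I_D,\qquad
\mathcal N_2=\mathcal E_2\otimes\mathcal I_D .
$$

Let $X_1,\dots,X_{|B|^2}$ be the Heisenberg–Weyl unitaries on $B$. For every operator $Y$ they satisfy

$$
\frac1{|B|^2}\sum_jX_jYX_j^\dagger=\operatorname{tr}(Y)\,\frac{I}{|B|}. \tag{4}
$$

The channel $\mathcal N^{MB\to B}$ measures a control register $M$ in the basis $\{|m,j\rangle\}$, applies $\mathcal N_m$ followed by $X_j$, and discards the outcome:

$$
\mathcal N(\rho^{MB})=\sum_{m=0}^2\sum_{j=1}^{|B|^2}X_j\,\mathcal N_m\big(\langle m,j|\rho^{MB}|m,j\rangle\big)X_j^\dagger. \tag{5}
$$

Hiding superadditivity behind a classical branch is the idea of Ref. [6]. The controlled unitaries $X_j$ are due to Shor [8], and the switch between $\mathcal E_1$ and $\mathcal E_2$ is a suggestion of Hayden recorded in Ref. [3].

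The construction works because the $X_j$ can always make the first term of Eq. (1) maximal. The sender then only wants to incur as little entropy exchange per ebit as possible. A single use of a quantum branch incurs at least $s$ and accepts at most $L$ ebits. Two uses together can accept $2k$ ebits while incurring only $2t$. By Eq. (3), the second ratio is smaller. Cao uses a related conversion of Hastings' gap into a gap between ratios to study strong data processing constants [9].

We now state the only lemma and deduce the theorem from it. The lemma is proved in the Supplemental Material. For readers who prefer not to quote Hastings' theorem, the Supplemental Material also derives Eq. (2) by known methods.

**Lemma 2.** *Every state $\rho$ of $MB$ satisfies*

$$
S_e(\mathcal N,\rho)\ge\frac sL\,S(\rho).
$$

In other words, a single use cannot beat the ratio $s/L$, even if the control register is entangled with the receiver.

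**Proof of main theorem—** *No assistance.* Send the pure state $|0,j\rangle^M|0\rangle^B$ with $j$ uniformly random. Each output is pure, and by Eq. (4) the average output is maximally mixed. Hence $\mathcal C^{(1)}(\mathcal N)\ge L$. The output of $\mathcal N^{\otimes n}$ has entropy at most $nL$, so $\mathcal C^{(n)}(\mathcal N)\le L$ for every $n$. Therefore

$$
\mathcal C(\mathcal N)=\mathcal C^{(1)}(\mathcal N)=L.
$$

*One use.* The first term of Eq. (1) is at most $L$. Applying Lemma 2 to the second term, and recalling that $s\le L$, gives

$$
\mathcal C^{(1)}_P(\mathcal N)\le L+\Big(1-\frac sL\Big)P. \tag{6}
$$

*Two uses.* Mark the systems of the second use with primes, and consider the signals

$$
\begin{aligned}
\alpha_{jj'}&=|0,j\rangle\langle0,j|^M\otimes|0,j'\rangle\langle0,j'|^{M'}\otimes|00\rangle\langle00|^{BB'},\\
\beta_{jj'}&=|1,j\rangle\langle1,j|^M\otimes|2,j'\rangle\langle2,j'|^{M'}\otimes\psi^{AA'}\otimes\frac{I^{DD'}}{4^k}.
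\end{aligned}
$$

The signal $\alpha_{jj'}$ has entropy $0$ and entropy exchange $0$. The signal $\beta_{jj'}$ has entropy $2k$, and is purified by maximally entangling $DD'$ with a reference. Up to the unitary $X_j\otimes X_{j'}$, the joint state of output and reference is then $(\mathcal E_1\otimes\mathcal E_2)(\psi)$ tensored with a pure state. So $\beta_{jj'}$ has entropy exchange $2t$.

Let $0<P\le k$. Choose $j,j'$ uniformly and independently, and send $\beta_{jj'}$ with probability $P/k$ and $\alpha_{jj'}$ otherwise. The average signal entropy is $2P$. By Eq. (4), the average output is maximally mixed on $BB'$. Inserting this ensemble in Eq. (1) for $\mathcal N^{\otimes2}$ yields

$$
\mathcal C^{(2)}_P(\mathcal N)\ge\frac12\Big[2L+\frac Pk(2k-2t)\Big]=L+\Big(1-\frac tk\Big)P. \tag{7}
$$

By Eqs. (3), (6) and (7),

$$
\mathcal C^{(2)}_P(\mathcal N)-\mathcal C^{(1)}_P(\mathcal N)\ge\Big(\frac sL-\frac tk\Big)P>0.\qquad\blacksquare
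$$

*Conclusion.—* The theorem of Zhu, Zhuang and Shor follows from the two linear bounds (6) and (7). The only upper bound needed for many channel uses is the output dimension. Reference [6] left open how many uses its channel needs before superadditivity appears. For the channel (5), two uses suffice. Little of the initial entropy gap is lost: at $P=k$ the gain is at least $sk/L-t$, which tends to $s-t$ as $k$ grows. We do not know whether the theorem can be proved without a counterexample to the additivity of the minimum output entropy.

---

# Supplemental Material

### Proof of Lemma 2 in Main Text

We first treat a single branch. We claim that for $m=0,1,2$ and every pure state $\varphi$ of $B$ and a reference $R$,

$$
S\big((\mathcal N_m\otimes\mathcal I_R)(\varphi)\big)\ge\frac sL\,S(\varphi^R). \tag{S1}
$$

For $m=0$ the left side equals $S(\varphi^R)$, and $s\le L$.

For $m=1,2$, dilate $\mathcal E_m$ to an isometry $A\to AE$. The resulting state of $BRE$ is pure, so the left side equals the entropy of $E$. The state of $E$ is a linear function of $\varphi^A$. When $\varphi^A$ is pure, the entropy of $E$ equals $S(\mathcal E_m(\varphi^A))\ge s$. By concavity it is at least $s$ for every $\varphi^A$. Since $S(\varphi^R)=S(\varphi^B)\le L$, Eq. (S1) follows.

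Now let $\phi$ purify the given state $\rho$ of $MB$. Expand it over the labels $x=(m,j)$ as

$$
|\phi\rangle=\sum_x\sqrt{q_x}\,|x\rangle^M|\varphi_x\rangle^{BR},
$$

with unit vectors $|\varphi_x\rangle$. By Eq. (5),

$$
\omega:=(\mathcal N\otimes\mathcal I_R)(\phi)=\sum_xq_x\omega_x,
\qquad
\omega_x=X_j\,(\mathcal N_m\otimes\mathcal I_R)(\varphi_x)\,X_j^\dagger,
$$

and $\omega_x^R=\varphi_x^R$. Therefore

$$
\begin{aligned}
S(\omega)-S(\omega^R)&\ge\sum_xq_x\big[S(\omega_x)-S(\omega_x^R)\big]\\
&\ge-\Big(1-\frac sL\Big)\sum_xq_xS(\omega_x^R)\\
&\ge-\Big(1-\frac sL\Big)S(\omega^R).
\end{aligned}
$$

The first line is concavity of the conditional entropy, a form of strong subadditivity [10], which Ref. [6] also uses to handle its control register. The second line is Eq. (S1). The third uses concavity of the entropy and $s\le L$. Since $S(\omega)=S_e(\mathcal N,\rho)$ and $S(\omega^R)=S(\rho)$, the lemma follows. $\blacksquare$

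### Construction of $\mathcal E_1$ and $\mathcal E_2$

This section reproves Eq. (2), and can be skipped by a reader who accepts Ref. [3]. We claim no novelty for it. The use of Haagerup's inequality [11] is due to Collins [12]. The passage to finite groups by moments and a net follows Shou and Gorshkov [13], with their damping operator replaced by a subspace test like that of Wu [14]. The two-copy estimate goes back to Refs. [3, 15].

Fix $r\ge6$. Let $\mathcal A$ be the set of Hermitian $r\times r$ matrices $a$ with zero diagonal and $\sum_{ij}|a_{ij}|^2=1$. Given unitaries $U_1,\dots,U_r$, define the Hermitian operator $T_a=\sum_{ij}a_{ij}U_i^\dagger U_j$.

*The free group.* Let $F$ be the free group on $g_1,\dots,g_r$, and let $U_i$ be left multiplication by $g_i$ on $\ell^2(F)$. We show that $\|T_a\|\le3$ for $a\in\mathcal A$.

Let $Q_i$ project onto the reduced words beginning with $g_i^{-1}$, and write $U_i=c_i+d_i$ with $d_i=U_iQ_i$. Then $c_i$ is a partial isometry onto the span of the reduced words beginning with $g_i$. Hence

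$$
c_i^\dagger c_j=0\ \ (i\ne j),\qquad\sum_ic_ic_i^\dagger\le I,\qquad\sum_id_i^\dagger d_i\le I.
$$

It follows that $T_a=Z+Z^\dagger+H$, where $Z=\sum a_{ij}c_i^\dagger d_j$ and $H=\sum a_{ij}d_i^\dagger d_j=H^\dagger$. For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$
\|Zv\|^2\le\sum_{ij}\|c_i^\dagger d_jv\|^2\le1,\qquad|\langle v|H|v\rangle|\le\sum_i\|d_iv\|^2\le1.
$$

Thus $\|T_a\|\le3$.

*A finite group.* Fix a finite $\frac12$-net $\mathcal A_0\subset\mathcal A$ in the Hilbert–Schmidt norm, and choose $n$ with $|\mathcal A_0|(3/4)^{2n}\le\frac12$. There is a finite quotient $G$ of $F$ in which no nonempty reduced word of length at most $4n$ becomes the identity. To obtain one, embed $F$ in $SL_2(\mathbb Z)$ and reduce modulo a large prime.

From now on, $U_i$ is left multiplication by $g_i$ on $A=\mathbb C^G$. Expanding $T_a^{2n}$ into words shows that $\operatorname{tr}(T_a^{2n})/|A|$ is the total coefficient of the identity element. By the choice of $G$, this coefficient is the same as in $F$, where it is at most $3^{2n}$. So at most $(3/4)^{2n}|A|$ eigenvalues of $T_a$ exceed $4$.

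Let $V$ be the orthogonal complement of all the corresponding eigenvectors, for all $a\in\mathcal A_0$. Then $\dim V\ge|A|/2$. For a unit vector $v\in V$, the real linear functional $a\mapsto\langle v|T_a|v\rangle$ is at most $4$ on $\mathcal A_0$. Its maximum $\mu$ on $\mathcal A$ therefore obeys $\mu\le4+\mu/2$, and so

$$
\sum_{i\ne j}|\langle v|U_i^\dagger U_j|v\rangle|^2=\mu^2\le64. \tag{S2}
$$

*One copy.* Let $\Pi$ project onto $V$, and define

$$
\Phi(\rho)=\frac1r\sum_iU_i\rho U_i^\dagger,\qquad
\mathcal E_1(\rho)=\Phi\Big(\Pi\rho\Pi+\operatorname{tr}[(I-\Pi)\rho]\,\frac{\Pi}{\dim V}\Big).
$$

Let $\mathcal E_2$ be the complex conjugate channel. As the $U_i$ are real, it is obtained by replacing $\Pi$ with $\bar\Pi$.

By Eq. (S2), $\operatorname{tr}\big[\Phi(|v\rangle\langle v|)^2\big]\le(r+64)/r^2$ for unit vectors $v\in V$. Every output of $\mathcal E_1$ is a mixture of such states $\Phi(|v\rangle\langle v|)$, and the outputs of $\mathcal E_2$ are the complex conjugates of those of $\mathcal E_1$. By concavity and $S(\sigma)\ge-\log\operatorname{tr}\sigma^2$, all these outputs have entropy at least

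$$
s:=\log r-\frac{64}{r}\log e.
$$

*Two copies.* Take an orthonormal basis $\{v_b\}$ of $V$, and put

$$
|\psi\rangle=\frac1{\sqrt{\dim V}}\sum_b|v_b\rangle|\bar v_b\rangle,\qquad
|\Omega\rangle=\frac1{\sqrt{|A|}}\sum_{g\in G}|g\rangle|g\rangle.
$$

Then $|\langle\Omega|\psi\rangle|^2=\dim V/|A|\ge\frac12$, and each $U_i\otimes U_i$ fixes $|\Omega\rangle$. The state $\sigma=(\mathcal E_1\otimes\mathcal E_2)(\psi)=(\Phi\otimes\Phi)(\psi)$ thus satisfies $\langle\Omega|\sigma|\Omega\rangle\ge1/(2r)$, and its rank is at most $r^2$.

Let $\lambda_1\ge\dots\ge\lambda_{r^2}$ be its largest eigenvalues, so that $\sum_i\lambda_i=1$ and $\lambda_1\ge1/(2r)$. With $2t:=S(\sigma)$,

$$
2\log r-2t=\sum_{i=1}^{r^2}\Big[\lambda_i\log(r^2\lambda_i)-(\lambda_i-r^{-2})\log e\Big]
\ge\lambda_1\log\frac{r^2\lambda_1}{e}\ge\frac1{2r}\log\frac r{2e}.
$$

Here we used that every bracket is nonnegative and that $r>2e$. Since $2\log r-2s=(128/r)\log e$, we obtain $t<s$ whenever $r>2e^{257}$. This proves Eq. (2). $\blacksquare$
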